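# Sharp Dimension-Free Constants in the Law of the Iterated Logarithm for $L_p$-Norms of Distribution Function Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $1\le p<\infty$. For a continuous cumulative distribution function (CDF) $F$ on the line, the $L_p(dF)$-error of the empirical CDF obeys a law of the iterated logarithm (LIL) with a constant $C(p)$ that does not depend on $F$. Cheng (2024) obtained the same constant for kernel estimators of a smooth $F$. We determine how far these results extend. For atomless distributions on $\mathbb R^d$, the largest LIL constant of the empirical CDF is an explicit number $D(p)>C(p)$, the same for every $d\ge2$, and we identify all extremal distributions. For example, $C(2)=1/\pi$, whereas $D(2)=1/(\sqrt2+\arctan\sqrt2)$. For kernel estimators of smooth, absolutely continuous CDFs with $d\ge 2$, under Cheng's conditions on the kernel and bandwidth, the constants fill exactly the interval $(0,D(p))$. We also find the best constants for the centered kernel estimator, uniformly over all bandwidths and with no assumption on $F$.

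**Keywords:** $L_p$-norm; LIL; best constant; multivariate CDF; kernel estimator; Pick's inequality

**MSC:** 60F15; 62G05; 62G30; 26D15

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with common CDF $F$, and let

$$F_n(x)=\frac1n\sum_{i=1}^n I(X_i\le x),\qquad x\in\mathbb R^d,$$

where vectors are compared coordinatewise. Write

$$\ell_n=\sqrt{\frac{n}{2\log\log n}},\qquad \|g\|_p=\Big[\int|g|^p\,dF\Big]^{1/p}.$$

For continuous $F$ on the line, Smirnov (1944) [1] and Chung (1949) [2] showed that

$$\limsup_{n\to\infty}\ell_n\sup_x|F_n(x)-F(x)|=\frac12\quad a.s. \tag{1}$$

Kiefer (1961) [3] proved (1), with the same constant, for continuous $F$ in every dimension.

For $d=1$ and continuous $F$, the $L_p$-version of (1) is

$$\limsup_{n\to\infty}\ell_n\|F_n-F\|_p=C(p):=\frac12\Big(\frac{p(p+2)}{\pi}\Big)^{1/2}\Big(\frac{2}{p+2}\Big)^{1/p}\frac{\Gamma(1/p+1/2)}{\Gamma(1/p)}\quad a.s. \tag{2}$$

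It is due to Finkelstein (1971) [4] for $p=2$, and to Gajek, Kałuszka, and Lenic (1996) [5] in general.

Given a probability density $k$ on $\mathbb R^d$ with CDF $G$, the kernel estimator of $F$ is

$$\hat F_h(x)=\frac1n\sum_{i=1}^nG\Big(\frac{x-X_i}{h}\Big),\qquad h>0 .$$

For $d=1$, Winter (1979) [6] studied the analogue of (1) for $\hat F_h$, and Tenreiro (2015) [7] treated boundary kernels. Cheng (2024) [8] carried (2) over to $\hat F_h$, for $F$ with bounded second derivative and $nh^4/\log\log n\to0$.

We ask what becomes of $C(p)$ when the restrictions on the dimension, on $F$ and on $h$ are removed. For each fixed $F$, the compact LIL of Richter (1974) [9] and Kuelbs and Dudley (1980) [10] expresses the constant as the value of a variational problem, and shows that it is at most $1/2$. Multivariate and discrete versions of the Cramér–von Mises statistic, which corresponds to $p=2$, were studied by Rosenblatt (1952) [11] and by Choulakian, Lockhart, and Stephens (1994) [12]. We know of no earlier determination of the largest constant over all atomless $F$ in any dimension $d\ge2$.

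One might expect the worst case to be that of identical coordinates, which gives $C(p)$. We show that this is false for every $p$. In the worst case, one part of the mass lies on an increasing curve, and the rest lies above it on a set of mutually incomparable points.

Section 2 contains the assumptions and results, and Section 3 the proofs. Throughout, $1\le p<\infty$, and $\xi$ denotes a uniform random variable on $[0,1]$.

## 2. Assumptions and the Main Results

The following are the conditions of [8], written for $\mathbb R^d$. They are imposed only where stated.

**Assumption 1.** *The density $k$ satisfies $\int t\,k(t)\,dt=0$ and $\int|t|^2k(t)\,dt<\infty$.*

The bandwidth condition is

$$nh_n^4/\log\log n\to0, \tag{3}$$

which implies the other bandwidth condition in [8]. Let $\mathcal S_d$ be the class of CDFs on $\mathbb R^d$ that have a Lebesgue density and bounded, continuous second-order partial derivatives.

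To define the new constant, put

$$z_p=\Big(\frac4{p+4}\Big)^{1/p},\qquad K_p=\int_0^{z_p}\frac{dt}{\sqrt{1-t^p}},\qquad L_p=K_p+\frac{z_p}{\sqrt{1-z_p^p}},$$

and

$$D(p)=\frac1{L_p}\Big(\frac{p+2}{p}\Big)^{1/2}\Big(\frac2{p+2}\Big)^{1/p},\qquad \tau_p=\frac{K_p}{L_p}. \tag{4}$$

Lemma 1 below shows that $C(p)<D(p)<1/2$.

Our first result is deterministic. For a probability space $(\Omega,\mu)$ and a measurable $W:\Omega^2\to[0,1]$, set

$$W\phi(x)=\int W(x,y)\phi(y)\,d\mu(y),\qquad N_p(W)=\sup_{\phi\in\mathcal B}\|W\phi\|_{L_p(\mu)},$$

where $\mathcal B=\{\phi:\int\phi\,d\mu=0,\ \int\phi^2d\mu\le1\}$.

**Theorem 1.**

*(i) If $W(x,y)+W(y,x)=1$ a.e., then $N_p(W)\le C(p)$.*

*(ii) If $W(x,y)+W(y,x)\le1$ a.e., then $N_p(W)\le D(p)$. Equality holds if and only if $W(x,y)=I(V(y)<V(x))$ a.e. for some random variable $V$ on $\Omega$ with the law of $\min(\xi,\tau_p)$.*

**Remark 1.** For $p=2$, part (i) follows from the continuous form of an inequality of Pick (1922) [13]: a real skew-symmetric $n\times n$ matrix with entries in $[-1,1]$ has spectral radius at most $\cot(\pi/2n)$. Its connection with tournaments is discussed in [14]. Part (i) is an $L_p$-version of this inequality, and part (ii) passes from tournaments to all oriented graphs.

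For a CDF $F$, let $\sigma_p(F)=N_p(W_0)$, where $W_0(x,y)=I(y\le x)$ on $(\mathbb R^d,dF)$. The compact LIL, recalled in Section 3, gives for every $F$

$$\limsup_{n\to\infty}\ell_n\|F_n-F\|_p=\sigma_p(F)\quad a.s. \tag{5}$$

**Theorem 2.**

*(i) Let $d\ge2$ and let $F$ have no atoms. Then $\sigma_p(F)\le D(p)$, with equality if and only if $F(X_1)$ has the law of $\min(\xi,\tau_p)$. Equality holds for the continuous CDF $F^*$ of*

$$(\xi,\eta,\dots,\eta),\qquad \eta=\begin{cases}\xi,&\xi\le\tau_p,\\ 1+\tau_p-\xi,&\xi>\tau_p.\end{cases} \tag{6}$$

*(ii) The maximum of $\sigma_p(F)$ over all CDFs on the line, with atoms allowed, is also $D(p)$.*

*(iii) For $d\ge2$, the maximum over all CDFs on $\mathbb R^d$, with atoms allowed, is $1/2$.*

The next theorem shows exactly what remains of the $L_p$-LIL of [8] in higher dimensions.

**Theorem 3.** *Suppose that Assumption 1 and (3) hold. For every $F\in\mathcal S_d$,*

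$$\limsup_{n\to\infty}\ell_n\|\hat F_{h_n}-F\|_p=\sigma_p(F)\quad a.s. \tag{7}$$

*For every $d\ge2$,*

$$\{\sigma_p(F):F\in\mathcal S_d\}=(0,D(p)). \tag{8}$$

*Each value in this interval is taken by a distribution with a compactly supported $C^\infty$ density.*

Smoothness of $F$ and the rate in (3) are needed only for the bias. For the centered estimator we can allow every $F$ and all bandwidths at once.

**Theorem 4.** *For every CDF $F$ and every probability density $k$ on $\mathbb R^d$, there is a constant $\sigma_p(F,k)$ such that*

$$\limsup_{n\to\infty}\ell_n\sup_{h>0}\|\hat F_h-E\hat F_h\|_p=\sigma_p(F,k)\quad a.s.$$

*It satisfies the following upper bounds.*

| | $k(-t)=k(t)$ | arbitrary $k$ |
|---|---|---|
| $d=1$ | $C(p)$ | $D(p)$ |
| each $d\ge2$ | $D(p)$ | $1/2$ |

*Each bound is the supremum of $\sigma_p(F,k)$ over the corresponding pairs $(F,k)$, even if $F\in\mathcal S_d$ and Assumption 1 are required. If $d=1$, $k$ is even and $F$ is continuous, then $\sigma_p(F,k)=C(p)$.*

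We finally specialize to $p=1,2$. Let $\omega_F^2$ denote the limit in distribution of the Cramér–von Mises statistic $n\|F_n-F\|_2^2$.

**Corollary 1.** *We have*

$$D(1)=\frac{5-\sqrt5}{4\sqrt3}\approx0.399,\qquad D(2)=\frac1{\sqrt2+\arctan\sqrt2}\approx0.422,$$

*compared with $C(1)\approx0.289$ and $C(2)\approx0.318$. For each $d\ge2$, with the supremum taken over atomless $F$ on $\mathbb R^d$,*

$$\lim_{x\to\infty}\frac1x\log\sup_FP(\omega_F^2>x)=-\frac12\big(\sqrt2+\arctan\sqrt2\big)^2. \tag{9}$$

**Remark 2.** Familiar models already exceed $C(1)$. Put $\bar F(y)=P(X_1\ge y)$. Since $\int W_0\phi\,dF=\int\bar F\phi\,dF$, we have $\sigma_1(F)^2\ge\operatorname{Var}\bar F(X_1)$. Suppose that $-X_1$ has continuous marginals and the bivariate Gumbel copula with parameter $\theta$. By Genest and Rivest (1993) [15], $\bar F(X_1)$ has CDF $t-\theta^{-1}t\log t$. Its variance is

$$\frac1{12}+\frac1{36\theta}-\frac1{16\theta^2},$$

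which exceeds $C(1)^2=1/12$ when $\theta>9/4$. Related variance bounds for variables stochastically comparable with $\xi$ appear in Birnbaum and Klose (1957) [16].

## 3. Proof

We use the following known result [9,10].

**Compact LIL.** *For every CDF $F$ on $\mathbb R^d$, almost surely, the sequence $\ell_n(F_n-F)$ is relatively compact in the supremum norm, and its set of limit points is $\{W_0\phi:\phi\in\mathcal B\}$.*

Consequently, if a seminorm $\Lambda$ on bounded Borel functions is dominated by the supremum norm, then

$$\limsup_{n\to\infty}\ell_n\Lambda(F_n-F)=\sup_{\phi\in\mathcal B}\Lambda(W_0\phi)\quad a.s. \tag{10}$$

This contains (5). We also need four elementary properties.

**(P1)** $N_p(1-W)=N_p(W)\le1/2$. Indeed, constants annihilate $\mathcal B$, and $|W-1/2|\le1/2$.

**(P2)** If $W_j\to W$ a.e., then $N_p(W_j)\to N_p(W)$. This follows by dominated convergence from

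$$|N_p(W_j)-N_p(W)|^p\le\int\Big[\int|W_j-W|^2\,d\mu(y)\Big]^{p/2}d\mu(x).$$

**(P3)** If a random element $X$ has law $\mu$, then $W(X(\cdot),X(\cdot))$ has the same value of $N_p$ as $W$. To see this, replace each test function by its conditional expectation given $X$.

**(P4)** If CDFs $F^{(j)}$ converge weakly to a continuous $F$, then $\sigma_p(F^{(j)})\to\sigma_p(F)$. Indeed, two independent observations from $F$ a.s. differ in every coordinate, so (P2) and (P3) apply to a Skorokhod representation.

Theorem 1 will be reduced to the following lemma, in which $|\cdot|_p$ is the norm of $L_p[0,1]$. Its first inequality is a classical Wirtinger-type inequality; see Schmidt (1940) [17].

**Lemma 1.** *Let $U$ be nondecreasing and absolutely continuous on $[0,1]$, with $U(0)=0$ and $U(1)=2m>0$. Then*

$$|U-m|_p\le C(p)|U'|_2,\qquad |\min(U,m)|_p\le D(p)|U'|_2 . \tag{11}$$

*Equality holds in the second inequality exactly when $U=mU_*$, for a function $U_*$ with $U_*(\tau_p)=1$. The derivative $U_*'$ is continuous, positive, strictly decreasing on $[0,\tau_p]$ and constant on $[\tau_p,1]$. Moreover, $C(p)<D(p)<1/2$.*

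**Proof of Lemma 1.** We may take $m=1$. Let $H(y)$ be either $|y-1|$ or $\min(y,1)$ on $[0,2]$. For $0<z\le1$, put

$$R(y)=\sqrt{1-z^pH(y)^p},\qquad J(z)=z\int_0^2R(y)\,dy,\qquad \nu=|H(U)|_p .$$

The Cauchy–Schwarz inequality gives

$$\nu J(z)=z\nu\int_0^1R(U)U'\,dt\le z\nu\sqrt{1-(z\nu)^p}\;|U'|_2\le\gamma\,|U'|_2, \tag{12}$$

where

$$\gamma=\max_{0\le s\le1}s\sqrt{1-s^p}=\Big(\frac2{p+2}\Big)^{1/p}\Big(\frac p{p+2}\Big)^{1/2}.$$

The maximum is attained when $1-s^p=p/(p+2)$.

For $H(y)=|y-1|$, take $z=1$. Then

$$J(1)=2\int_0^1\sqrt{1-t^p}\,dt=\frac{2\sqrt\pi\,\Gamma(1/p)}{(p+2)\Gamma(1/p+1/2)}=\frac\gamma{C(p)},$$

which proves the first inequality.

For $H(y)=\min(y,1)$, we have

$$J(z)=\int_0^z\sqrt{1-t^p}\,dt+z\sqrt{1-z^p}.$$

Differentiating both this expression and the definition of $J$ gives, for $z<1$,

$$J'(z)=\frac{4-(p+4)z^p}{2\sqrt{1-z^p}}=\frac{p+2}2\int_0^2R\,dy-\frac p2\int_0^2\frac{dy}R .$$

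Take $z=z_p$. Then $J'(z)=0$ and $z\int_0^2dy/R=L_p$, so

$$J(z_p)=\frac p{p+2}L_p=\frac\gamma{D(p)}. \tag{13}$$

This proves the second inequality.

Equality in the Cauchy–Schwarz step requires $U'$ to be a constant multiple of $R(U)$. Since $R>0$, the only such $U$ with the given boundary values is the function $U_*$ defined by

$$\int_0^{U_*(t)}\frac{dy}{R(y)}=\frac{L_p}{z_p}\,t .$$

It has the stated properties. For this function, (13) gives

$$1-(z_p\nu)^p=\int_0^1R(U_*)^2\,dt=\frac{J(z_p)}{L_p}=\frac p{p+2},$$

so the last step of (12) is an equality as well.

Finally, $J(z_p)<2\int_0^1\sqrt{1-t^p}\,dt$ gives $D(p)>C(p)$. The inequalities $|\min(U_*,1)|_p<1\le|U_*'|_2/2$ give $D(p)<1/2$. □

**Proof of Theorem 1.** Write $\tau=\tau_p$. Fix a nonzero $\phi\in\mathcal B$ and a function $\psi$ in the unit ball of $L_q(\mu)$, where $1/p+1/q=1$. Put

$$u=|\phi|,\qquad m=\int\phi^+d\mu=\int\phi^-d\mu,\qquad a=\psi(x)\phi(y),\qquad b=\psi(y)\phi(x).$$

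By duality, it suffices to bound

$$\langle W\phi,\psi\rangle=\frac12\iint\big[W(x,y)\,a+W(y,x)\,b\big]\,d\mu\,d\mu. \tag{14}$$

As in the usual proof of Pick's inequality, we sort the points of $\Omega$ by a ratio $\rho:\Omega\to(-\infty,\infty]$, specified below. On $\Omega\times[0,1]$, with expectation denoted by $E$, define

$$T(x,s)=\mu\{\rho<\rho(x)\}+s\,\mu\{\rho=\rho(x)\}.$$

Then $T$ is uniform on $[0,1]$, and $\rho$ is a.s. a nondecreasing function of $T$. Set $U(t)=E[u\,I(T\le t)]$. This function satisfies the hypotheses of Lemma 1, and

$$U'(T)=E[u\mid T],\qquad |U'|_2^2\le Eu^2\le1. \tag{15}$$

*Step 1: proof of (i).* At each point choose the sign in $(u,w)=\pm(\phi,\psi)$ so that $u\ge0$, and so that $w\ge0$ where $u=0$. Let $\rho=w/u$, with $\rho=\infty$ where $u=0$.

Since $a$ and $b$ integrate to zero, (14) is at most

$$\frac12\iint\max(a,b)=\frac14\iint|a-b|=\frac14E|w\tilde u-\tilde wu|,$$

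where $(\tilde u,\tilde w,\tilde T)$ is an independent copy of $(u,w,T)$. On $\{\tilde T<T\}$ we have $w\tilde u-\tilde wu\ge0$ a.s. Hence

$$\langle W\phi,\psi\rangle\le\frac12E\big[w\tilde u\operatorname{sgn}(T-\tilde T)\big]=E\big[w\,(U(T)-m)\big]\le|U-m|_p\le C(p),$$

by Hölder's inequality, (11) and (15).

*Step 2: the bound in (ii).* Now put $v=|\psi|$ and $\rho=v/u$, again with $\rho=\infty$ where $u=0$. The hypothesis gives, a.e.,

$$W(x,y)\,a+W(y,x)\,b\le\max(a,b,0)=a^++b^+-\min(a^+,b^+). \tag{16}$$

Both $a^+$ and $b^+$ have integral $mEv$. For signs $\epsilon,\delta$ and $r>0$, let

$$A_{\epsilon\delta}(r)=E\big[u\,I(\epsilon\phi>0,\ \delta\psi>0,\ \rho>r)\big].$$

The numbers $a$ and $b$ are both positive exactly when $(\phi,\psi)$ has some pair of signs $(\epsilon,\delta)$ at $x$ and the pair $(\delta,\epsilon)$ at $y$. In that case $\min(a,b)=u(x)u(y)\min(\rho(x),\rho(y))$. Therefore

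$$\iint\min(a^+,b^+)=\int_0^\infty Q(r)\,dr,\qquad Q=A_{++}^2+A_{--}^2+2A_{+-}A_{-+}. \tag{17}$$

Put $\alpha=A_{++}+A_{+-}$, $\beta=A_{--}+A_{-+}$ and $A=\alpha+\beta$. Note that $\alpha,\beta\le m$. Expanding the squares shows that

$$Q=\alpha^2+(A_{--}-A_{+-})^2+2A_{+-}(\beta-\alpha). \tag{18}$$

Thus $Q\ge\alpha^2$ when $\alpha\le\beta$. Reversing all signs gives $Q\ge\beta^2$ when $\beta\le\alpha$. In both cases,

$$Q\ge\min(\alpha,\beta)^2\ge(A-m)_+^2. \tag{19}$$

Let $t_r=\mu\{\rho\le r\}$. Then $\{\rho>r\}=\{T>t_r\}$ a.s., and so $A(r)=2m-U(t_r)$. On $\{u=0\}=\{\rho=\infty\}$ we have $U(T)=2m$ a.s., and elsewhere $v=\int_0^\infty u\,I(\rho>r)\,dr$. It follows that

$$E\big[v\,(m-U(T))_+\big]=\int_0^\infty\!\!\int_{t_r}^1(m-U)_+\,U'\,dt\,dr=\frac12\int_0^\infty(A(r)-m)_+^2\,dr. \tag{20}$$

Combining (14)–(20) with Hölder's inequality and Lemma 1, we obtain

$$
\begin{aligned}
\langle W\phi,\psi\rangle&\le mEv-\frac12\int_0^\infty Q\,dr\le E\big[v\min(U(T),m)\big]\\
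&\le|\min(U,m)|_p\le D(p)|U'|_2\le D(p).
\end{aligned}\tag{21}
$$

*Step 3: the condition for equality is sufficient.* Let $W(x,y)=I(V(y)<V(x))$, with $V$ as in the theorem. By (P3), we may take $\Omega=[0,1]$ and $W(x,y)=I(y<\min(x,\tau))$.

Let $\phi=U_*'$ on $[0,\tau]$ and $\phi=-U_*'$ on $(\tau,1]$. Then $\phi$ has mean zero and $W\phi=\min(U_*,1)$. Lemma 1 gives $|W\phi|_p=D(p)|\phi|_2$.

*Step 4: the condition is necessary.* Suppose that $N_p(W)=D(p)$. The set $\mathcal B$ is weakly sequentially compact, and weak convergence of $\phi_j$ implies bounded pointwise convergence of $W\phi_j$. Hence the supremum is attained, and we can choose $\phi,\psi$ with equality throughout (21).

The equality cases of Lemma 1, of (15) and of Hölder's inequality give, for some $c>0$,

$$U=mU_*,\qquad u=U'(T),\qquad v=c\min(U(T),m)^{p-1}\quad a.s.$$

In particular, $u,v>0$ a.s. Moreover, $\rho=\rho_*(T)$ for a continuous function $\rho_*$ that is strictly increasing on $[0,\tau]$ and constant on $[\tau,1]$. Thus $V=\min(T,\tau)$ is a function of $\rho$, and so is defined on $\Omega$.

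For almost every $r\in(\rho_*(0),\rho_*(\tau))$, equality holds in (19) and $m<A(r)<2m$. If $\alpha\le\beta$ at such an $r$, then (18) and (19) force $\beta=m>\alpha$ and $A_{+-}=A_{--}=0$. Up to null sets, this says that

$$\psi>0\ \text{ on }\{\rho>r\},\qquad \{\phi<0\}\subset\{\rho>r\}. \tag{22}$$

If $\beta\le\alpha$, the same holds for $(-\phi,-\psi)$. All these sets $\{\rho>r\}$ contain $\{V=\tau\}$, which has positive measure, so the same alternative occurs for every such $r$. After changing both signs if necessary, we may assume (22).

Letting $r\downarrow\rho_*(0)$ shows that $\psi>0$ a.e. Letting $r\uparrow\rho_*(\tau)$ shows that $\{\phi<0\}\subset\{V=\tau\}$. The positive function $u$ has integral $m$ over each of these two sets, so they coincide a.e.

It remains to use equality in (16). If $V(y)<V(x)$, then $a>0$ and $a/|b|=\rho(x)/\rho(y)>1$. This forces $W(x,y)=1$ and $W(y,x)=0$. If $V(x)=V(y)=\tau$, then $a,b<0$, which forces $W(x,y)=W(y,x)=0$. The pairs with $V(x)=V(y)<\tau$ form a null set. Hence $W(x,y)=I(V(y)<V(x))$ a.e. □

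**Proof of Theorem 2.** (i) We have $W_0(x,y)+W_0(y,x)\le1$ off the diagonal, which is null because $F$ has no atoms. Theorem 1(ii) gives $\sigma_p(F)\le D(p)$. If equality holds, then $W_0(x,y)=I(V(y)<V(x))$ a.e. Integrating in $y$ gives $F(x)=V(x)$ a.e., so $F(X_1)$ has the stated law.

Conversely, suppose that $F(X_1)$ has this law. For fixed $x$, put

$$B_x=\{y:y\le x,\ F(y)=F(x)\}.$$

If $y\in B_x$, then almost every $y'\le x$ satisfies $y'\le y$. Hence almost every pair $(y,y')\in B_x^2$ satisfies $y'\le y$, and by symmetry $y'=y$. Thus $B_x$ is null, and

$$W_0(x,y)\le I(F(y)<F(x))\quad a.e.$$

For almost every $x$, both sides have $y$-integral $F(x)$. They are therefore equal a.e., and Theorem 1(ii) applies with $V=F$.

The vector (6) has uniform marginals, so $F^*$ is continuous. For $s\ne t$, its value at $\xi=t$ is below its value at $\xi=s$ exactly when $t\le\min(s,\tau_p)$. Hence $F^*$, evaluated at this vector, equals $\min(\xi,\tau_p)$.

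(ii) On the line, $1-W_0(x,y)=I(y>x)$ satisfies the hypothesis of Theorem 1(ii) everywhere. By (P1), $\sigma_p(F)\le D(p)$. For the law of $(\tau_p-\xi)_+$, the equality condition holds with $V(x)=\tau_p-x$.

(iii) The upper bound is (P1). Let $X=0$ if $\xi\le1/2$, and let $X=(\xi,2-\xi,\dots,2-\xi)$ otherwise. Under the law of $X$, $W_0(x,y)=I(y=0)$ a.e. The function $\phi(y)=2I(y=0)-1$ belongs to $\mathcal B$ and gives $W_0\phi=1/2$ a.e. □

For the next two proofs, define

$$M_hg(x)=\int g(x-ht)k(t)\,dt,\qquad W_h(x,y)=G\Big(\frac{x-y}h\Big).$$

The operator $M_h$ is a contraction in the supremum norm. By Fubini's theorem,

$$\hat F_h=M_hF_n,\qquad E\hat F_h=M_hF,\qquad M_hW_0\phi=W_h\phi. \tag{23}$$

**Proof of Theorem 3.** Let $F_{[1]},\dots,F_{[d]}$ be the marginal CDFs, which are uniformly continuous. For $\phi\in\mathcal B$, the Cauchy–Schwarz inequality gives

$$|W_0\phi(x)-W_0\phi(x')|^2\le\sum_{i=1}^d|F_{[i]}(x_i)-F_{[i]}(x_i')|.$$

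Since (3) implies $h_n\to0$, it follows that $M_{h_n}W_0\phi-W_0\phi\to0$ uniformly in $x$ and $\phi\in\mathcal B$. By the compact LIL, the distance from $\ell_n(F_n-F)$ to $\{W_0\phi:\phi\in\mathcal B\}$ tends to zero a.s. Therefore

$$\ell_n\sup_x\big|M_{h_n}(F_n-F)(x)-(F_n-F)(x)\big|\to0\quad a.s.$$

As in [8], Taylor's formula and Assumption 1 give $\sup_x|M_{h_n}F-F|=O(h_n^2)$, which is $o(1/\ell_n)$ by (3). Hence $\ell_n\sup_x|\hat F_{h_n}-F_n|\to0$ a.s., and (7) follows from (5).

Now let $d\ge2$ and let $F$ have a density $f$. Almost every point of $\{f>0\}$ is a Lebesgue density point of that set, so $0<F(x)<1$ for $dF$-almost every $x$. If $(\phi_j)$ is an orthonormal basis of the mean-zero subspace of $L_2(dF)$, Parseval's identity gives

$$\sum_j(W_0\phi_j(x))^2=F(x)(1-F(x)).$$

Thus $\sigma_p(F)>0$.

Suppose that $\sigma_p(F)=D(p)$. By Theorem 1(ii), almost every two points of $\{V<\tau_p\}$ are comparable. Choose a bounded set $B\subset\{V<\tau_p,\ f>0\}$ of positive Lebesgue measure. The function $t\mapsto\operatorname{Leb}(B\cap(B+t))$ is continuous and positive at $0$, so its integral over $\{t_1>0>t_2\}$ is positive. Hence the incomparable pairs in $B^2$ have positive measure, a contradiction. We conclude that $0<\sigma_p(F)<D(p)$.

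To obtain every value, let $F^0$ be the CDF of $(\xi,1-\xi,\dots,1-\xi)$. It is continuous, and $\sigma_p(F^0)=0$ because $W_0=0$ a.e. Convolve $F^0$ and $F^*$ with compactly supported $C^\infty$ densities that concentrate at the origin. By (P4), this produces constants arbitrarily close to $0$ and to $D(p)$.

The CDFs with compactly supported $C^\infty$ densities form a convex subset of $\mathcal S_d$. By (P4), $\sigma_p$ is continuous along segments in this subset. The intermediate value theorem gives (8) and the last assertion. □

**Proof of Theorem 4.** Apply (10) to $\Lambda(g)=\sup_{h>0}\|M_hg\|_p$. By (23), the upper limit equals

$$\sigma_p(F,k)=\sup_{h>0}N_p(W_h).$$

*Upper bounds.* The bound $1/2$ is (P1). Let $Z$ have density $k$. If $k$ is even, then

$$G(t)+G(-t)=P(Z\le t)+P(Z\ge t)\le1,$$

with equality when $d=1$. Theorem 1 gives the first column of the table.

For $d=1$ and arbitrary $k$, the function $W_h$ is an average of the functions $I(y+c\le x)$, $c\in\mathbb R$. If $c>0$, such a function satisfies the hypothesis of Theorem 1(ii). If $c\le0$, its complement $I(y+c>x)$ does. By (P1) and Minkowski's inequality, $N_p(W_h)\le D(p)$.

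*Sharpness for even kernels.* If $F$ is continuous, then $W_h\to W_0$ a.e. as $h\to0$. By (P2), $\sigma_p(F,k)\ge\sigma_p(F)$. For $d=1$ the right side equals $C(p)$ by (2), which also proves the last assertion of the theorem. For $d\ge2$, its supremum over $\mathcal S_d$ is $D(p)$ by (8).

*Sharpness for arbitrary kernels.* Let $X$ be the bounded extremal variable constructed for Theorem 2(ii) if $d=1$, and for Theorem 2(iii) if $d\ge2$. Let $Y$ be independent of $X$, with a compactly supported $C^\infty$ density. The CDF $F^{(j)}$ of $X+j^{-2}Y$ belongs to $\mathcal S_d$.

Let $k_j$ put mass $1-1/j$ uniformly on $[-2,-1]^d$, and the remaining mass uniformly on a unit cube placed so that the mean is zero. Then $k_j$ satisfies Assumption 1. Denote its CDF by $G_j$, and take $h=1/j$. For an independent copy $(\tilde X,\tilde Y)$ of $(X,Y)$,

$$G_j\Big(j(X-\tilde X)+\frac{Y-\tilde Y}j\Big)\to I(\tilde X\le X).$$

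Indeed, if $\tilde X\le X$, all coordinates of the argument eventually exceed $-1$. Otherwise, one coordinate tends to $-\infty$. By (P2) and (P3), $\liminf_j\sigma_p(F^{(j)},k_j)$ is at least $D(p)$ when $d=1$, and at least $1/2$ when $d\ge2$. □

**Proof of Corollary 1.** For $p=1$, we have $z_1=4/5$, $K_1=2-2/\sqrt5$ and $L_1=2+2/\sqrt5$. For $p=2$, we have $z_2=\sqrt{2/3}$, $K_2=\arctan\sqrt2$ and $L_2=\arctan\sqrt2+\sqrt2$. Substitution in (4) gives $D(1)$ and $D(2)$.

By the central limit theorem in $L_2(dF)$, $\omega_F$ is the norm of a centered Gaussian vector. Its covariance operator is $SS^*$, where $S$ is the restriction of $W_0$ to mean-zero functions. This operator has largest eigenvalue $\sigma_2(F)^2$ and trace $\int F(1-F)\,dF\le1/4$. For atomless $F$, Theorem 2(i) and the Gaussian concentration inequality give

$$P\big(\omega_F>\tfrac12+D(2)\,t\big)\le e^{-t^2/2},\qquad t>0.$$

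For $F=F^*$ with $p=2$, projection on a leading eigenvector gives

$$P(\omega_F^2>x)\ge P\big(D(2)^2\chi_1^2>x\big).$$

These two bounds imply (9). □
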